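# Size Dependence of the Structure Identifiability Margin of a Uniformly Stable NDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the difficulty of recovering the interactions in a networked dynamic system (NDS) grows with its subsystem number $N$. The NDS consists of copies of a stable linear subsystem with no direct transmission from internal inputs to internal outputs. Connections are arbitrary, subject to a size-independent bound on their norm and on the closed loop sensitivity. The margin studied is the worst-case ratio between a change of the NDS transfer function matrix and the change of connections causing it. Two subsystem rank conditions are known to guarantee structure identifiability. We prove that if both hold, the margin is bounded below independently of $N$. If one holds, there is a gap: either the margin is bounded below for every value of the bound, or it is at most exponentially small in $N$ for some value. If neither holds, it can decay as a power law. Under one rank condition and a nondegeneracy condition, the zeros of a two-frequency Loewner matrix of one subsystem decide whether, for large values of the bound, the margin stays bounded below, is $e^{-\Theta(N)}$, or eventually vanishes. A two-state subsystem exhibits all three behaviors. The results extend to finite lists of subsystem types.

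## I. Introduction

The interactions in a networked dynamic system (NDS) often have to be estimated from external measurements. This requires that different subsystem connection matrices (SCM) give different transfer function matrices (TFM). With noisy data, it also requires that SCMs far apart give TFMs that are not too close.

The first requirement has been studied in detail. Zhou [1] proves that the structure is identifiable when each subsystem meets two rank conditions. The TFM from its internal inputs to its external outputs should be of full normal column rank (FNCR), and the TFM from its external inputs to its internal outputs of full normal row rank (FNRR). Tests on pairs of subsystems are given there for two further classes. Van Waarde, Tesi and Camlibel [2] obtain constant kernel conditions for subsystems coupled through their outputs. Zhou and Yin [3] give rank tests at a prescribed SCM.

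Less is known about the second requirement. A frequency domain margin is introduced in the numerical example of [1] and estimated by sampling for two subsystems. The simulations suggest that the rank conditions make estimation easier, and a theoretical justification is left open. Sloppiness of a fixed system is studied in [4]. It is also known that learning a linear system can be exponentially hard in its dimension, when long chains of states are not directly excited [5]. These works do not determine what happens to an NDS of growing size in which every subsystem has its own actuators and sensors.

We therefore ask: *which subsystems keep their identifiability margin when arbitrarily many of them are connected?* To our knowledge, this question has not been considered. For stable subsystems without internal feedthrough, and for uniformly stable connections, the answer depends on how many of the two rank conditions hold.

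- With both, the margin has a lower bound independent of $N$.
- With one, loss of this property forces at least exponential decay, once the stability bound is large enough.
- With neither, a power law can occur.

With one rank condition, we also give a test on a single subsystem. It is necessary and sufficient when the zeros it involves are nondegenerate. It identifies subsystems whose stable networks are identifiable at every size but exponentially ill conditioned. It also shows that nonminimum phase behavior can prevent this deterioration.

Section II states the problem and a completion lemma. Section III gives the gap theorem and the power law, and Section IV the subsystem test. Examples and conclusions follow in Sections V and VI. The longer proofs are in the appendix.

Throughout, $\mathcal D$ is the closed unit disc and $\hat{\mathbb C}=\mathbb C\cup\{\infty\}$. The symbol $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_\infty$ its supremum over $\mathcal D$, and $\sigma_j(\cdot)$ the $j$-th largest singular value. We write $\mathrm{col}$ for vertical stacking and $\mathrm{diag}$ for a block diagonal matrix. The divided difference is $f[\zeta,\xi]=(f(\zeta)-f(\xi))/(\zeta-\xi)$, with $f[\xi,\xi]=f'(\xi)$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\Theta(\cdot)$, never depend on the network size.

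## II. Problem Description and Some Preliminaries

Consider $N$ copies of the real subsystem

$$
\begin{bmatrix}x^+\\ z\\ y\end{bmatrix}=
\begin{bmatrix}A_{xx}&A_{xv}&B_x\\ A_{zx}&A_{zv}&B_z\\ C_x&C_v&D_u\end{bmatrix}
\begin{bmatrix}x\\ v\\ u\end{bmatrix}. \tag{1}
$$

Here $x^+$ is the derivative or the next value of the state, $u,y$ are external signals, and $v,z$ are internal ones. The dimensions of $x,v,z$ are $m_x,m_v,m_z$. As in [1], the stacked internal signals obey $v=\Phi z$ for a real SCM $\Phi$. The matrices in (1) may depend on first principle parameters (FPP), whose values are known. Two assumptions are made throughout.

**A.1)** The matrix $A_{xx}$ is stable.

**A.2)** $A_{zv}=0$, so every SCM gives a well-posed NDS.

Replace the frequency variable $\lambda$ by $\xi=1/\lambda$ in discrete time, and by $\xi=(1-\lambda)/(1+\lambda)$ in continuous time. The subsystem TFMs $G_{yu},G_{yv},G_{zu}$ and $G:=G_{zv}$ are then real rational and analytic near $\mathcal D$. Moreover $G(\xi_\infty)=0$, where $\xi_\infty\in\mathcal D$ corresponds to $\lambda=\infty$. A subsystem matrix applied to network signals always acts copy by copy.

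The NDS has the TFM $H(\Phi)=G_{yu}+G_{yv}\Phi(I-G\Phi)^{-1}G_{zu}$. As noted in [1],

$$
H(\Phi)-H(\Psi)=G_{yv}(I-\Psi G)^{-1}(\Phi-\Psi)(I-G\Phi)^{-1}G_{zu}. \tag{2}
$$

**Definition 1.** For $\gamma>1$, let $\mathcal S_N(\gamma)$ consist of the SCMs for $N$ copies such that $\|\Phi\|\le\gamma$, the matrix $I-\Phi G(\xi)$ is invertible on $\mathcal D$, and $\|(I-\Phi G)^{-1}\|_\infty\le\gamma$. The *structure identifiability margin* is

$$
d_N(\gamma)=\inf_{\Phi\ne\Psi\ \mathrm{in}\ \mathcal S_N(\gamma)}\frac{\|H(\Phi)-H(\Psi)\|_\infty}{\|\Phi-\Psi\|}. \tag{3}
$$

This is the quantity $d^{[\mathrm F]}_{sid}$ of [1], restricted to uniformly stable networks. Every internally stable NDS is included for some $\gamma$. A restriction is needed, since Section V shows that the unrestricted infimum is zero even for the example of [1].

Three elementary facts will be used.

*Monotonicity.* The margin is nonincreasing in $\gamma$. It is also nonincreasing in $N$, because isolated copies can be added.

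*Duality.* Transposing (1) and the SCM exchanges the two rank conditions. As $(I-G\Phi)^{-1}=I+G(I-\Phi G)^{-1}\Phi$, this changes $\gamma$ by an amount independent of $N$.

*Several types.* Suppose subsystems are chosen from $q$ types, for instance $q$ FPP values. Let $\bar d_N$ be the least margin over all choices of $N$ subsystems. Let $d_N$ belong to the block diagonal subsystem containing one of each type. Adding isolated subsystems gives $d_N\le\bar d_N$, while $\bar d_{qN}\le d_N$ by definition. It therefore suffices to treat one type.

For a pair $w=(v,z)$ of internal signal vectors, put $R(\xi)w=z-G(\xi)v$.

**Definition 2.** For $\tau>0$, a real subspace $L$ of such pairs is *$\tau$-transversal* if $\|R(\xi)w\|\ge\tau\|w\|$ for every $\xi\in\mathcal D$ and every $w$ in the complex span of $L$.

**Lemma 1.** For each $\gamma$ there is a $\tau>0$ such that, for all $N$ and all $\Phi\in\mathcal S_N(\gamma)$, the graph $\{(\Phi z,z)\}$ is $\tau$-transversal.

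Indeed, on this graph $(I-\Phi G(\xi))v=\Phi R(\xi)w$. Hence $\|v\|\le\gamma^2\|R(\xi)w\|$, and $z=R(\xi)w+G(\xi)v$.

The next lemma is a converse. A partly specified connection can be completed to a uniformly stable one, at the price of a constant factor in the subsystem number.

**Lemma 2.** For $n=1,2,\dots$, let $L_n$ be a $\tau$-transversal subspace for $N_n$ copies. There are an integer $J$, a number $\gamma$, and SCMs $\Phi_n\in\mathcal S_{JN_n}(\gamma)$ such that the graph of $\Phi_n$ contains $L_n$, extended by zero on the added copies.

The proof, given in the appendix, uses the added copies as a stabilizing controller that signals in $L_n$ never excite.

## III. NDS Structure Identifiability Margin

The obstruction to a size-independent margin is a response of infinitely many copies that no sensor detects.

**Definition 3.** A *hidden response* is a nonzero series $w(\xi)=(v(\xi),z(\xi))=\sum_{j\ge0}w_j\xi^j$, with real coefficients on countably many copies, that satisfies the following for some integer $a$ and some $\rho>1$, $\tau>0$.

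- **H.1)** The coefficient $w_j$ is supported on the first $a(j+1)$ copies, and $\|w_j\|=O(\rho^{-j})$.
- **H.2)** $z=Gv$ and $G_{yv}v=0$ on $\mathcal D$.
- **H.3)** The span of $w_1,w_2,\dots$ is $\tau$-transversal.

This is related to the constant kernel in [2] and to the polynomial equation in [3, Theorem 1]. Those concern a given finite SCM, whereas Definition 3 involves only the subsystem.

**Theorem 1.** Under A.1) and A.2), consider the following statements.

**(a)** $\inf_N d_N(\gamma)=0$ for some $\gamma$.

**(b)** The subsystem has a hidden response.

**(c)** There are $\gamma,c,C$ such that, for every large $N$, some $\Phi,\Psi\in\mathcal S_N(\gamma)$ satisfy

$$
\|\Phi-\Psi\|=1,\qquad \|H(\Phi)-H(\Psi)\|_\infty\le Ce^{-cN},
$$

and one subsystem is isolated under $\Psi$ but not under $\Phi$.

Then (b) implies (c), and (c) implies (a). A polynomial hidden response gives (c) with $H(\Phi)=H(\Psi)$. If $G_{zu}$ is of FNRR, all three statements are equivalent.

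The proof is deferred to the appendix. The value of $\gamma$ in (c) may exceed that in (a).

By duality, (a) and (c) are also equivalent when $G_{yv}$ is of FNCR. When both rank conditions hold, H.2) forces $w=0$. Thus $\inf_N d_N(\gamma)>0$ for every $\gamma$, which gives a precise form to the suggestion in [1] that these conditions ease estimation.

The failure in (c) concerns the graph as well as its weights. From zero initial states, the outputs of the two networks differ by at most $Ce^{-cN}\|u\|_2$. At a fixed measurement accuracy, exponentially large input energy is needed to tell whether one subsystem is connected at all.

The gap disappears when neither rank condition holds. Consider the following discrete time subsystem with finite impulse response, in which superscripts label scalar channels:

$$
\begin{aligned}
z^{[0]}&=\xi^5v^{[0]}+u^{[0]}, & y^{[1]}&=v^{[1]}-\xi^3v^{[0]},\\
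z^{[1]}&=u^{[1]}, & y^{[2]}&=v^{[2]}-\xi^4v^{[0]},\\
z^{[2]}&=\xi^3v^{[3]}+\xi^4v^{[4]}+\xi^5u^{[1]},\qquad & y^{[3]}&=v^{[3]},\quad y^{[4]}=v^{[4]}.
\end{aligned} \tag{4}
$$

It has a realization satisfying A.1) and A.2).

**Theorem 2.** For the subsystem (4) and each $\gamma\ge5$, there is a $c>0$ such that, for all $N$,

$$
cN^{-p}\le d_N(\gamma)\le 3/N,\qquad p=\tfrac12+2\log_2\gamma .
$$

The proof in the appendix shows that indistinguishability forces a relation $X\Lambda Y=\mathrm{diag}(\Lambda,\Lambda)$ for a block $\Lambda$ of $\Phi-\Psi$. Counting ranks excludes nonzero finite solutions. Infinite solutions exist, as in Leavitt's rings [6], and their truncations produce the power law.

## IV. Dependence on Subsystem Dynamics

We now derive a finite test. Let $k$ be $m_v$ minus the normal rank of $G_{yv}$. The rational solutions of $z=Gv$, $G_{yv}v=0$ for one subsystem form a $k$-dimensional space. Let $K(\zeta)=\mathrm{col}(K_v(\zeta),K_z(\zeta))$ be a real minimal polynomial basis of this space, with column degrees $\nu_1,\dots,\nu_k$.

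Let $K(\infty)$ collect the leading coefficients of the columns, and put $K[\infty,\xi]=K(\infty)$. By [7], $K$ has rank $k$ at every point of $\hat{\mathbb C}$ and has a polynomial left inverse. Its range $\mathcal K(\zeta)$ varies continuously on $\hat{\mathbb C}$.

Define $E(\zeta,\xi)=R(\xi)K[\zeta,\xi]$. Since $R(\xi)K(\xi)=0$, for finite $\zeta$ this is

$$
E(\zeta,\xi)=\frac{R(\xi)K(\zeta)}{\zeta-\xi}=\frac{G(\zeta)-G(\xi)}{\zeta-\xi}\,K_v(\zeta). \tag{5}
$$

Thus $E$ is the Loewner matrix of $G$, familiar from realization theory [8], restricted to the input directions that the sensors miss.

**Definition 4.** A *zero* is a pair $(\zeta,\xi)\in\hat{\mathbb C}\times\mathcal D$ at which the whole matrix $E$ vanishes. It is *inner* if $\zeta\in\mathcal D$. It is *separating* if $\big[\,K(\xi)\ \ K[\zeta,\xi]\,\big]$ has rank $2k$. When $k=0$, every pair counts as a separating zero.

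For $\zeta\ne\xi$, separation means $\mathcal K(\zeta)\cap\mathcal K(\xi)=\{0\}$.

**Theorem 3.** Assume A.1) and A.2).

1. If there is no inner zero, statement (c) of Theorem 1 holds. If there is no zero at all, it holds with $H(\Phi)=H(\Psi)$.
2. If $G_{zu}$ is of FNRR and there is a separating inner zero, then $\inf_N d_N(\gamma)>0$ for every $\gamma$.
3. If $G_{zu}$ is of FNRR and there is a separating zero, then for each $\gamma$ there is a $C$ with $d_N(\gamma)\ge e^{-CN}$ for all $N$.

The proof is in the appendix. Together, the three parts give the following classification.

**Corollary 1.** Assume A.1) and A.2), that $G_{zu}$ is of FNRR, and that every zero is separating. Then exactly one row of this table applies.

| Zeros of $E$ | Margin |
|---|---|
| At least one inner zero | $\inf_N d_N(\gamma)>0$ for every $\gamma$ |
| Some zeros, none inner | $d_N(\gamma)>0$ always, and $d_N(\gamma)=e^{-\Theta(N)}$ for every large $\gamma$ |
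| No zeros | $d_N(\gamma)=0$ for all large $N$ and $\gamma$ |

The test involves polynomial equations in two scalar variables, whatever the network size. For a list of types, $K$ and $E$ are block diagonal. The zeros are then the *common* zeros of the types, and a zero is separating when it is so for each type.

For an interpretation, take $\xi=\xi_\infty$, so that $E=K_z(\zeta)/(\zeta-\xi_\infty)$. A nonminimum phase blocking zero of $G$ along the unmeasured directions gives an inner zero. So does a relative degree of at least two along them. When separating, such zeros protect the margin.

A zero imposes $km_z$ equations on two variables, which suggests that it is usually absent when $km_z\ge3$.

**Corollary 2.** Assume A.1), A.2) and $km_z\ge3$, and fix all matrices in (1) except $A_{zx}$. For almost every $A_{zx}$, $d_N(\gamma)=0$ for all large $N$ and $\gamma$.

**Proof.** If $A_{xv}v=0$ and $C_vv=0$ for some real $v\ne0$, the constant $(v,0)$ is a polynomial hidden response. Suppose there is no such $v$. Let $K^0,E^0$ belong to the subsystem with $z=x$. Let $U\supset\mathcal D$ be the set of finite $\xi$ whose frequency is not an eigenvalue of $A_{xx}$.

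We claim that $E^0$ has rank $k$ on $\hat{\mathbb C}\times U$. Let $E^0(\zeta,\xi)\eta=0$ and $(v,x)=K^0(\zeta)\eta$. Then $C_xx+C_vv=0$. Also $(\lambda I-A_{xx})x=A_{xv}v$ at the frequency of $\zeta$, where for $\lambda=\infty$ this reads $x=0$. If $\zeta\ne\xi$, the same equation holds at the frequency of $\xi$. If $\zeta=\xi$, the $\xi$-derivative of $(\lambda I-A_{xx})^{-1}A_{xv}v$ vanishes. In both cases $x=0$ and $A_{xv}v=0$. Hence $v=0$ and $\eta=0$.

For any $A_{zx}$, we have $\mathrm{diag}(I,A_{zx})K^0=KQ$ with $Q$ polynomial. By (5), and by continuity of $\mathcal K$ when $\zeta=\infty$, every zero of $E$ satisfies $A_{zx}E^0(\zeta,\xi)=0$. The complex triples $(\zeta,\xi,A_{zx})$ solving this equation form a constructible set of dimension at most $2+m_z(m_x-k)<m_zm_x$. Hence the matrices $A_{zx}$ admitting a zero lie in a proper algebraic subset. Theorem 3 applies to all others. ∎

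## V. Two Examples

**A two-state subsystem.** In discrete time, with FPPs $\alpha$ and $\beta$, let

$$
x_1^+=v_1,\quad x_2^+=\beta x_1+v_1+(\alpha-\beta)v_2+u,\quad z=x_2,\quad y=v_2-x_1 .
$$

Then $G_{zu}=\xi$, $G_{yv}=[-\xi\ \ 1]$, and

$$
K(\zeta)=\mathrm{col}(1,\ \zeta,\ \zeta+\alpha\zeta^2),\qquad E(\zeta,\xi)=1+\alpha\zeta+\beta\xi .
$$

At $\zeta=\infty$, $E$ equals $\alpha$ if $\alpha\neq0$, and $1+\beta\xi$ otherwise. Every zero is separating, so Corollary 1 gives the whole phase diagram.

- If $|\alpha|+|\beta|\ge1$, the margin is bounded below independently of $N$.
- If $|\alpha|+|\beta|<1$ and $\alpha\ne0$, distinct stable networks always have distinct TFMs, but the margin is $e^{-\Theta(N)}$ for large $\gamma$.
- If $\alpha=0$ and $|\beta|<1$, two distinct stable networks have the same TFM.

Now take the three types $(\alpha,\beta)=(2,0),(-2,4),(-2,-4)$. Their zero sets meet pairwise at $(-\frac12,-\frac12)$, $(-\frac12,\frac12)$ and $(\frac12,0)$, and have no common point. Networks built from any two of these types have a size-independent margin. With all three, some stable network is unidentifiable.

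The example also shows that $G_{yv}$ and $G_{zu}$ alone do not determine identifiability. For $N=1$, $\beta=0$ and $\Phi=\mathrm{col}(\phi_1,\phi_2)$,

$$
H=\phi_2\xi+\frac{\big(\phi_1(\phi_2-1)+\alpha\phi_2^2\big)\xi^2}{1-(\phi_1+\alpha\phi_2)\xi}.
$$

The map $\Phi\mapsto H$ is injective exactly when $\alpha\ne0$. Corollary 1 in the arXiv text of [1], whose criterion uses only those two TFMs, therefore cannot hold as stated. It is not used here.

**The circuit of [1].** With unit time constants, and varistor ratios $a,b\in[0,1]$, its equations are

$$
\begin{gathered}
(\lambda+3+a)x_1=u_1-v,\qquad (\lambda+2+b)x_2=(\lambda+1)x_3=-(x_1+u_2),\\
z=\mathrm{col}\big((2a-1)x_1+(1-2b)x_2,\ x_3\big),\qquad y=x_1 .
\end{gathered}
$$

The self-loop $v=-\mu x_3$ with $\mu>0$ gives the stable response

$$
y=\frac{(\lambda+1)u_1-\mu u_2}{(\lambda+1)(\lambda+3+a)+\mu}.
$$

Its gain is $O(\sqrt\mu)$ as $\mu\to\infty$. Comparison with $\Phi=0$ shows that the unrestricted infimum in (3) is zero for all $a,b$.

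The restricted margin behaves well. Since $G_{yv}$ is of FNCR, we apply Theorem 3 to the dual subsystem. For $a\ne\frac12$ it has $k=0$. For $a=\frac12$, the row $[\lambda+2+b\ \ \ (2b-1)(\lambda+1)]$ spans the left kernel of $G_{zu}$ and also annihilates $G$. The dual then has $K_z=0$, so $(0,\xi_\infty)$ is an inner zero. It is separating if $b\ne\frac12$.

Every finite list of FPP values other than $(\frac12,\frac12)$ therefore has a size-independent margin. This includes values with $a=\frac12$, where the sufficient condition of [1] fails. At $(\frac12,\frac12)$ the first internal output vanishes identically, and the margin is zero.

## VI. Concluding Remarks

For stable subsystems without internal feedthrough, identifiability at every size does not guarantee a useful margin in large networks. Under one rank condition, the worst-case margin either stays bounded below or, for a large enough stability bound, decays at least exponentially. Separating zeros of the Loewner matrix distinguish these cases. With neither rank condition, power laws occur.

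Some questions are not settled here. Theorem 1 needs no separation assumption, but the finite test can be inconclusive when zeros fail to separate. The exact decay constants and the least $\gamma$ at which decay begins are not determined. Continuous families of subsystem types and internal feedthrough are also not covered.

## Appendix: Proof of Some Technical Results

### Proof of Lemma 2

Zero subspaces are served by the zero SCM. We discard them and, repeating terms if needed, keep the sequence infinite. Let $\mathcal X=G(\mathcal D)\subset\mathbb C^{m_z\times m_v}$. This set is compact, invariant under conjugation, and contains $0$.

*Step 1: for each $g^0\notin\mathcal X$, some polynomial vanishes at $g^0$ and nowhere on $\mathcal X$.*

The Zariski closure $\mathcal Y$ of $\mathcal X$ is a point or an irreducible affine curve. If $g^0\notin\mathcal Y$, take $1-f$, where $f$ vanishes on $\mathcal Y$ and $f(g^0)=1$.

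Otherwise $\mathcal Y$ is a curve. We use two standard facts [9]. On a Stein space with $H^2(\cdot,\mathbb Z)=0$, every multiplicative Cousin problem is solvable. Holomorphic functions on a closed analytic subset of a complex Euclidean space extend to entire functions.

An affine curve is Stein and homotopy equivalent to a graph, so both facts apply. Choose an affine function having an isolated zero on $\mathcal Y$ at $g^0$. Use it as Cousin datum near $g^0$, and use $1$ on $\mathcal Y\setminus\{g^0\}$. We obtain an entire function whose only zero on $\mathcal Y$ is $g^0$. A Taylor polynomial at $g^0$ of high enough degree has the required property.

*Step 2: a polynomial approximate left inverse.*

Let the columns of $\mathrm{col}(V_n,Z_n)$ be a real orthonormal basis of $L_n$, and put $F_n(g)=Z_n-gV_n$. We construct real matrix polynomials $P_n(g)$, with degrees and coefficient norms bounded in $n$, such that

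$$
\|(P_n(g)F_n(g))^{-1}\|\le C\qquad\text{for all } n \text{ and all } g\in\mathcal X. \tag{a.1}
$$

The argument is the local principle of Bochner and Phillips [10] and Allan [11]. Put $F=\bigoplus_nF_n$, and identify its domain and target with $\ell^2$. Then $F$ is affine in $g$ with bounded coefficients. By transversality, $F(g)$ is left invertible for each $g\in\mathcal X$.

Let $\mathfrak B$ be the uniform closure on $\mathcal X$ of the functions $P/q$, where $P$ is a polynomial with bounded operator coefficients and $q$ is a scalar polynomial without zeros on $\mathcal X$. Suppose $F$ has no left inverse in this Banach algebra. Then it lies in a maximal left ideal $\mathfrak J$.

The coordinate functions $g_{ab}$ are central. By Schur's lemma and the Gelfand–Mazur theorem, they act on the simple module $\mathfrak B/\mathfrak J$ as scalars $g^0_{ab}$. Every $q$ as above is invertible in $\mathfrak B$, so $q(g^0)\ne0$. Step 1 gives $g^0\in\mathcal X$. Since $g_{ab}-g^0_{ab}\in\mathfrak J$, we have $F-F(g^0)\in\mathfrak J$. The left invertible constant $F(g^0)$ then lies in $\mathfrak J$, a contradiction.

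Hence $\|PF/q-I\|\le\frac12$ on $\mathcal X$ for some $P,q$. Multiplying both by the coefficientwise conjugate of $q$ makes $q$ real. Let $P_n$ be the $n$-th diagonal block of $P$, with its coefficients replaced by their real parts. Since $F$ is block diagonal and $\mathcal X$ is invariant under conjugation, $\|P_nF_n/q-I\|\le\frac12$ on $\mathcal X$. This proves (a.1).

*Step 3: the network.*

Drop the index $n$, and write $P(g)=P_0+\sum_{\alpha\ne0}P_\alpha g^\alpha$ in monomials. On the original $N$ copies set

$$
v=Vs,\qquad e=Zs-z,
$$

with $s$ defined below.

For each monomial $g^\alpha=g_{a_1b_1}\cdots g_{a_rb_r}$ and each scalar entry of $e$, add a chain of $r$ copies. Feed that entry to internal input $b_1$ of the first copy. Connect internal output $a_i$ of copy $i$ to internal input $b_{i+1}$ of the next. Set the remaining internal inputs to zero. Let $e_\alpha$ collect the final outputs $a_r$ of these chains.

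Define $s$ by

$$
P_0(Zs-z)+\sum_{\alpha\ne0}P_\alpha e_\alpha=0. \tag{a.2}
$$

By (a.1) at $g=0$, the matrix $P_0Z$ has a uniformly bounded inverse. All internal inputs are thus static linear functions of internal outputs. After adding isolated copies, this is a uniformly bounded SCM $\Phi$ on $JN$ copies, with $J$ fixed.

If $z=Zs'$ and all added outputs vanish, then $s=s'$ and $e=0$. So the graph of $\Phi$ contains $L$.

Finally, let $\mathbf v=\Phi G(\xi)\mathbf v+\mathbf f$ on the whole network, with $\xi\in\mathcal D$ and $g=G(\xi)$. Then

$$
e=F(g)s+O(\|\mathbf f\|),\qquad e_\alpha=g^\alpha e+O(\|\mathbf f\|).
$$

Equation (a.2) gives $P(g)F(g)s=O(\|\mathbf f\|)$. By (a.1), $s$ and then $\mathbf v$ are $O(\|\mathbf f\|)$. Thus $I-\Phi G(\xi)$ is uniformly invertible. ∎

### A reduction under the rank condition

If $G_{zu}$ is of FNRR, choose a real polynomial matrix $W$ and a nonzero real polynomial $\pi$ with $G_{zu}W=\pi I$. Equation (2) gives

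$$
\pi G_{yv}(I-\Psi G)^{-1}(\Phi-\Psi)=\big(H(\Phi)-H(\Psi)\big)W(I-G\Phi).
$$

Applying this to a leading real right singular vector of $\Phi-\Psi$ yields

$$
\inf_{\Psi\in\mathcal S_N(\gamma),\ h\ \mathrm{real},\ \|h\|=1}\big\|\pi G_{yv}(I-\Psi G)^{-1}h\big\|_\infty\le C\,d_N(\gamma). \tag{a.3}
$$

### Proof of Theorem 1

Statement (c) clearly implies (a).

*(b) implies (c).* Apply Lemma 2 to $L_n=\mathrm{span}(w_1,\dots,w_n)$ with $N_n=a(n+1)$. Let $(v^n,z^n)$ be the Taylor polynomial of $w$ of degree $n$, extended by zero on the added copies. Since the graph of $\Phi_n$ contains $L_n$, the vector $h_n=v^n-\Phi_nz^n$ is real and independent of $\xi$.

By H.1) and H.2), both $z^n-Gv^n$ and $G_{yv}v^n$ are $O(\rho^{-n})$ on $\mathcal D$. Therefore

$$
(I-\Phi_nG)^{-1}h_n=v^n+O(\rho^{-n}),\qquad G_{yv}(I-\Phi_nG)^{-1}h_n=O(\rho^{-n}).
$$

As $v\not\equiv0$, the first relation bounds $\|h_n\|$ below for large $n$. Put $h=h_n/\|h_n\|$ and fix a unit vector $b\in\mathbb R^{m_z}$. Add one more copy, and set

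$$
\Psi=\begin{bmatrix}\Phi_n&0\\0&0\end{bmatrix},\qquad
\Phi=\begin{bmatrix}\Phi_n&hb^T\\0&0\end{bmatrix}.
$$

By triangularity, both satisfy Definition 1 with a fixed $\gamma$. The only block of $H(\Phi)-H(\Psi)$ that can be nonzero is

$$
G_{yv}(I-\Phi_nG)^{-1}hb^TG_{zu}=O(\rho^{-n}).
$$

The network has $Ja(n+1)+1$ copies. Adding isolated copies covers the intermediate sizes and proves (c). If $w$ is a polynomial, all the error terms vanish for large $n$.

*(a) implies (b) when $G_{zu}$ is of FNRR.* By (a.3), there are $\Psi_N\in\mathcal S_N(\gamma)$ and real unit vectors $h_N$ such that

$$
v^N=(I-\Psi_NG)^{-1}h_N,\qquad z^N=Gv^N
$$

satisfy $\|\pi G_{yv}v^N\|_\infty\to0$.

Choose $\rho>1$ such that $G$ is analytic near $\rho\mathcal D$ and $\|G(\xi)-G(\xi/|\xi|)\|\le1/(2\gamma^2)$ for $1\le|\xi|\le\rho$. A Neumann series gives $\|v^N\|\le2\gamma$ on $\rho\mathcal D$. So the Taylor coefficients of $w^N=(v^N,z^N)$ obey $\|w^N_j\|\le C\rho^{-j}$. Since $v^N=h_N+\Psi_Nz^N$, those with $j\ge1$ lie in the graph of $\Psi_N$. Their span is $\tau$-transversal by Lemma 1.

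Mixing the copies by a real orthogonal $N\times N$ matrix preserves these estimates, because it commutes with every subsystem matrix. View $w_j^N$ as an $N\times a$ matrix, where $a=m_v+m_z$. Gram–Schmidt orthogonalization of the successive columns gives a mixing after which each $w_j^N$ is supported on the first $a(j+1)$ copies.

A diagonal subsequence now converges coefficientwise. By the geometric bound, it converges uniformly on $\mathcal D$. Its limit $w$ satisfies H.1)–H.3). It is nonzero because $\|v^N(\xi_\infty)\|=\|h_N\|=1$. ∎

### Proof of Theorem 2

For an SCM, let the subscript $ab$ denote the $N\times N$ block from channel $z^{[b]}$ to channel $v^{[a]}$.

*Lower bound.* Let $\Phi,\Psi\in\mathcal S_N(\gamma)$, $\Delta=\Phi-\Psi$ and $\varepsilon=\|H(\Phi)-H(\Psi)\|_\infty$. Every Taylor coefficient of (2) has norm at most $\varepsilon$. For $a\in\{1,2,3,4\}$ and $b\in\{0,1\}$, its block from $u^{[b]}$ to $y^{[a]}$ equals, modulo $\xi^6$,

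$$
\begin{aligned}
\Delta_{ab}
&+\xi^3\big(\Psi_{a2}\Delta_{3b}+\Delta_{a2}\Phi_{3b}-\delta_{a1}\Delta_{0b}\big)\\
&+\xi^4\big(\Psi_{a2}\Delta_{4b}+\Delta_{a2}\Phi_{4b}-\delta_{a2}\Delta_{0b}\big)\\
&+\xi^5\big(\Psi_{a0}\Delta_{0b}+\Delta_{a0}\Phi_{0b}+\delta_{b1}\Delta_{a2}\big),
\end{aligned}
$$

where $\delta$ is the Kronecker symbol. Hence $\Delta_{ab}=O(\varepsilon)$ for these $a,b$. With $\Lambda=\Delta_{01}$, the other coefficients give, up to $O(\varepsilon)$,

$$
\Delta_{a2}\Phi_{3b}=\delta_{a1}\Delta_{0b},\qquad
\Delta_{a2}\Phi_{4b}=\delta_{a2}\Delta_{0b},\qquad
\Delta_{a2}=-\Psi_{a0}\Lambda . \tag{a.4}
$$

Put $X=-\mathrm{col}(\Psi_{10},\Psi_{20})$ and $Y=[\Phi_{31}\ \ \Phi_{41}]$. Then $\|X\|\|Y\|\le\sqrt2\gamma^2=2^p$, and

$$
\mathrm{diag}(\Lambda,\Lambda)=X\Lambda Y+O(\varepsilon).
$$

Comparing the $2j$-th singular values gives $\sigma_j(\Lambda)\le2^p\sigma_{2j}(\Lambda)+O(\varepsilon)$. Iterate from $j=1$, with $\sigma_j(\Lambda)=0$ for $j>N$. The result is $\|\Lambda\|=O(N^p\varepsilon)$. By (a.4), every block of $\Delta$ except possibly $\Delta_{02}$ is $O(N^p\varepsilon)$.

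The outer factors in (2) are uniformly bounded. So the contribution of $\Delta_{02}$ alone to (2) is also $O(N^p\varepsilon)$. From $u^{[1]}$ to $y^{[1]}$, this contribution is

$$
(-\xi^3I+\xi^5\Psi_{10}+\cdots)\,\Delta_{02}\,(\xi^3\Phi_{31}+\xi^4\Phi_{41}+\xi^5I+\cdots),
$$

where the dots denote terms of order at least six. Its coefficients of $\xi^6$ and $\xi^8$ are $-\Delta_{02}\Phi_{31}$ and $-\Delta_{02}+\Psi_{10}\Delta_{02}\Phi_{31}$. Thus $\Delta_{02}=O(N^p\varepsilon)$ as well, which proves the lower bound.

*Upper bound.* Let $\Lambda=\mathrm{diag}(1,\frac12,\dots,\frac1N)$. Order the standard basis $f_j$ of $\mathbb R^{2N}$ so that $\mathrm{diag}(\Lambda,\Lambda)f_j=f_j/\lceil j/2\rceil$. With $e_j$ the standard basis of $\mathbb R^N$, put

$$
X=\sum_{j=1}^N\frac{j}{\lceil j/2\rceil}f_je_j^T,\qquad Y=\sum_{j=1}^Ne_jf_j^T .
$$

Then $\|X\|\le2$ and $\|Y\|=1$. The matrix $M=X\Lambda Y-\mathrm{diag}(\Lambda,\Lambda)$ has norm at most $2/N$.

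Let the only nonzero blocks of $\Psi$ be $\mathrm{col}(\Psi_{10},\Psi_{20})=-X$ and $[\Psi_{31}\ \ \Psi_{41}]=Y$. Obtain $\Phi$ from $\Psi$ by adding $\Phi_{01}=\Lambda$ and $\mathrm{col}(\Phi_{12},\Phi_{22})=X\Lambda$. Both SCMs have norm at most $2\sqrt2$. Also $\|G\|_\infty=\sqrt2$ and $G\Phi G=G\Psi G=0$. Hence both lie in $\mathcal S_N(5)$.

Substitution in (4) shows that the outputs differ only in $\mathrm{col}(y^{[1]},y^{[2]})$, by $M\,\mathrm{col}(\xi^3I,\xi^4I)u^{[1]}$. As $\|\Phi-\Psi\|\ge1$, we get $d_N(\gamma)\le2\sqrt2/N$. ∎

### Proof of Theorem 3

*Part 1.* Suppose there is no inner zero. Then $k\ge1$ and $\nu=\max_i\nu_i\ge1$. For each column $K_i$, place $K_i(\zeta)$ on one copy and $\zeta^{\nu-\nu_i}K_i(\zeta)$ on another. This gives a polynomial signal $\kappa(\zeta)$ of degree $\nu$ on $2k$ copies. Write

$$
R(\xi)\kappa(\zeta)=(\zeta-\xi)f(\zeta,\xi).
$$

The entries $f_l$ of $f$ are polynomials in $\zeta$ of degree at most $\nu-1$. Their common roots are the finite $\zeta$ for which $(\zeta,\xi)$ is a zero. One of them has degree exactly $\nu-1$ unless $(\infty,\xi)$ is a zero.

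By compactness, choose $\rho>1$ such that $\rho\mathcal D\times\mathcal D$ contains no zero. Set

$$
w(\zeta)=\mathrm{col}\big((\zeta/\rho)^i\kappa(\zeta)\big)_{i\ge0}.
$$

This satisfies H.1) and H.2). Define $T$ on $\ell^2$ by $(Ts)_i=\rho s_{i+1}$, $i\ge0$. Every element of the complex span of $w_1,w_2,\dots$ has the form $\sum_j\rho^js_jw_j=\kappa(T)s$, with $s$ finitely supported and $s_0=0$. For such $s$ we have $\|Ts\|=\rho\|s\|$, and therefore

$$
R(\xi)\kappa(T)s=f(T,\xi)(T-\xi)s,\qquad \|(T-\xi)s\|\ge(\rho-1)\|s\| .
$$

For each $\xi\in\mathcal D$, the greatest common divisor of the $f_l(\cdot,\xi)$ has no root in $\rho\mathcal D$, which contains the spectrum of $T$. By Bézout's identity, $f(T,\xi)$ is bounded below. The bound is uniform in $\xi$ by continuity and compactness. Since $\kappa(T)$ is bounded, H.3) follows, and Theorem 1 gives (c).

Now suppose there is no zero at all. Take instead the polynomial

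$$
w(\zeta)=\mathrm{col}\big(\zeta^i\kappa(\zeta)\big)_{0\le i<\nu}.
$$

For fixed $\xi\in\mathcal D$, choose a linear combination of the $f_l$ of degree $\nu-1$, and another one coprime to it. Bézout's identity and division show that the $\zeta^if_l$, $0\le i<\nu$, span all polynomials of degree at most $2\nu-2$.

Every element of the complex span of $w_1,w_2,\dots$ is $\omega(w)$, where $\omega$ is a linear functional on polynomials of degree at most $2\nu-1$, applied entrywise, with $\omega(1)=0$. If $R(\xi)\omega(w)=0$, then $\omega$ annihilates all $(\zeta-\xi)\zeta^if_l$. It therefore annihilates every polynomial vanishing at $\xi$, as well as the constants. So $\omega=0$. Compactness gives H.3), and Theorem 1 applies.

*Part 2.* By Theorem 1, it suffices to exclude a hidden response $w$. This is immediate for $k=0$. Otherwise, H.2) and the polynomial left inverse of $K$ give $w=K\eta$ with $\eta$ analytic near $\mathcal D$. At a separating inner zero $(\zeta_0,\xi_0)$,

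$$
w[\zeta_0,\xi_0]=K[\zeta_0,\xi_0]\,\eta(\zeta_0)+K(\xi_0)\,\eta[\zeta_0,\xi_0].
$$

The matrix $R(\xi_0)$ annihilates both terms on the right. The left side lies in the closed complex span of $w_1,w_2,\dots$, so it vanishes by H.3). Separation gives $\eta(\zeta_0)=0$, and hence $w(\zeta_0)=0$.

For any $\xi\in\mathcal D$, the vector $w(\xi)=w(\xi)-w(\zeta_0)$ now lies in the same closed span. It is annihilated by $R(\xi)$. Thus $w\equiv0$, a contradiction.

*Part 3.* By Part 2, we may assume $k\ge1$ and that the separating zero $(\zeta_0,\xi_0)$ has $\zeta_0\notin\mathcal D$. Then

$$
\mathcal K(\zeta_0)\cap\mathcal K(\xi_0)=\{0\},\qquad R(\xi_0)\mathcal K(\zeta_0)=\{0\}.
$$

Let $\tau$ be given by Lemma 1. By continuity, there is a $\sigma>0$ such that, for $(\zeta,\xi)$ near $(\zeta_0,\xi_0)$, all $w'\in\mathcal K(\zeta)$ and $w''\in\mathcal K(\xi)$ satisfy

$$
\|w'-w''\|\ge\sigma\|w'\|,\qquad \|R(\xi)w'\|\le\tfrac12\tau\sigma\|w'\|. \tag{a.5}
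$$

Summing squares extends (a.5) to any number of copies.

Let $\mathcal F$ be the finite set containing $\infty$, the poles of $G$ and $G_{yv}$, and the points where $\pi G_{yv}$ loses rank. Off $\mathcal F$, the distance from $(v,G(\zeta)v)$ to $\mathcal K(\zeta)$ is $O(\|\pi(\zeta)G_{yv}(\zeta)v\|)$, locally uniformly in $\zeta$. This also extends to any number of copies. Fix $\xi_1\in\mathcal D\setminus\mathcal F$ and a circle $\Gamma$ disjoint from $\mathcal D\cup\mathcal F$ such that (a.5) holds on $\Gamma\times\{\xi_1\}$.

Take $\Psi\in\mathcal S_N(\gamma)$ and a real unit vector $h$. Define the rational functions

$$
v=(I-\Psi G)^{-1}h,\qquad z=Gv,\qquad w=(v,z),\qquad y=\pi G_{yv}v .
$$

For $\zeta\in\Gamma$ not a pole of $w$, put $\theta=\|y(\zeta)\|+\|y(\xi_1)\|$. Then $w(\zeta)=w'+O(\theta)$ and $w(\xi_1)=w''+O(\theta)$, with $w',w''$ as in (a.5). The difference $w(\zeta)-w(\xi_1)$ lies in the complexified graph of $\Psi$, and $R(\xi_1)w(\xi_1)=0$. Lemma 1 gives

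$$
\tau\sigma\|w'\|\le\|R(\xi_1)w(\zeta)\|+O(\theta)\le\tfrac12\tau\sigma\|w'\|+O(\theta).
$$

Hence $w(\zeta)=O(\theta)$. As $v(\zeta)-\Psi z(\zeta)=h$ is a unit vector, $\theta\ge2c$ for a constant $c>0$. So either $\|y\|_\infty\ge c$, or $\|y\|\ge c$ on $\Gamma$ apart from finitely many points.

In the second case we use the classical growth bound for rational functions between two circles (cf. [12]), in vector form. A fixed Möbius change of variable takes $\partial\mathcal D$ and $\Gamma$ to $|t|=1$ and $|t|=r>1$. The TFM $G_{yv}(I-\Psi G)^{-1}$ has order at most $Nm_x$. Hence $y=P(t)/q(t)$, with a polynomial vector $P$ and a scalar polynomial $q$, both of degree at most $n=Nm_x+\deg\pi$.

The circular mean of $\log|q|$ is nondecreasing in the radius. That of $\log\|t^{-n}P(t)\|$ is nonincreasing, by subharmonicity in $1/t$. Comparing the means of $\log\|y\|$ on the two circles gives

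$$
\log c\le\log\|y\|_\infty+n\log r .
$$

In both cases $\|y\|_\infty\ge cr^{-n}$. The assertion follows from (a.3). ∎
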